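# Separating Discrete Samplers via Continuous Intermediates: A $d^{1/3}$ Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based discrete samplers rely on a smooth extension of the energy. Li and Zhang (2026) argue that evaluating this extension only at discrete states is a bottleneck, and they insert a continuous intermediate. We ask whether intermediates supply information that discrete queries cannot replace. Suppose the values and gradients on $\{-1,1\}^d$ admit a $1$-smooth extension, and the sampler is handed an arbitrary $L$-smooth one. We show that the largest possible saving in queries is $\exp(\widetilde\Theta(d/L^3))$, up to polynomial factors. On one family of targets, $O(L)$ intermediates suffice for every such extension, while every purely discrete sampler needs $\exp(\Omega(d/L^3))/d$ queries. Conversely, on every family, intermediates can be simulated at a nearly matching cost. Their superpolynomial advantage therefore ends at $L=d^{1/3}$, up to logarithmic factors.

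## 1. Introduction

Many discrete distributions in machine learning have energies that can be differentiated on the surrounding Euclidean space. Gibbs with Gradients (Grathwohl et al., 2021), discrete Langevin samplers (Zhang et al., 2022) and their successors (Pynadath et al., 2024) use this to build informed proposals. They evaluate the gradient only at discrete states.

Li and Zhang (2026) regard confinement to the discrete domain as a basic limitation. Their sampler, cDLS, moves into the solid cube and reads the gradient there. They support it with experiments and upper bounds for particular chains. This leaves a question: *can a continuous intermediate achieve something that no purely discrete sampler can?*

The question needs care. A helpful extension could simply store the location of the mode in a small bump at the center of the cube. A very rough extension can be constant away from the vertices, and then intermediates are useless. We therefore count an advantage only if it holds for **every** extension of a given smoothness. Such an advantage comes from smoothness itself.

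Our contributions are the following:

- We construct targets on which intermediates save a factor $\exp(\Omega(d/L^3))/\mathrm{poly}(d)$ for every $L$-smooth extension. For constant $L$, this is $O(1)$ queries against $e^{\Omega(d)}$.
- We prove that no family of targets and no sampler allows a larger saving, up to polynomial factors and a factor $O(\log^3 d)$ in the exponent.
- We deduce that extending data from the cube with polynomially many queries loses a factor $\widetilde\Theta(d^{1/3})$ in smoothness.

## 2. Preliminaries

The target is
$$\pi(\theta)\propto\exp(U(\theta)),\qquad \theta\in\Theta=\{-1,1\}^d .$$
We call elements of $\Theta$ *vertices* and set $K=[-1,1]^d$. A function on $\mathbb R^d$ is *$L$-smooth* if its gradient is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. Throughout, $d$ is sufficiently large and implied constants are absolute.

**Continuous Intermediates** Given an extension $V$ of the energy and a stepsize $\alpha_0$, cDLS forms
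$$\theta^c=\mathrm{Proj}_K\Big(\theta+\frac{\alpha_0}{2}\nabla V(\theta)\Big)\tag{1}$$
and uses $\nabla V(\theta^c)$ to choose the next vertex.

**Instances and Extensions** An *instance* $(U,g)$ consists of the values and gradients on $\Theta$ of some $1$-smooth function. An *$L$-extension* is any $L$-smooth $V$ with $V=U$ and $\nabla V=g$ on $\Theta$. The tangent plane at a vertex $x$ is $P_x(z)=U(x)+\langle g(x),z-x\rangle$.

We use the following theorem of Wells (1973); see also Le Gruyer (2009). Data $(U,g)$ on a subset of $\mathbb R^d$ extend to an $L$-smooth function if and only if, for all $x,y$ in that subset,
$$\Big|U(y)-U(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\Big|\le \frac L4\|y-x\|^2-\frac1{4L}\|g(y)-g(x)\|^2.\tag{2}$$

**Samplers** Fix a known family $\mathcal F$ of instances. A sampler is a randomized adaptive algorithm whose queries return an exact value and gradient. Its cost is its maximum number of queries. It has *error* $\varepsilon$ if its output law is within $\varepsilon$ of $\pi$ in total variation for every instance in $\mathcal F$.

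- A *purely discrete* sampler queries only vertices.
- An *$L$-robust* sampler may query anywhere in $\mathbb R^d$. It must meet its error bound for every $L$-extension, fixed before the run.

Subtracting $L\|z\|^2$ makes all $L$-extensions strongly concave, with condition number at most $3$. It changes neither $\pi$ nor the information in a query. Our results therefore also apply in the strongly concave setting considered by Li and Zhang.

## 3. The Value of Continuous Intermediates

We first explain why a robust advantage might seem impossible. We then state the separation and its converse.

### 3.1. The Limitation of a Single Intermediate

Fix a point $z$ with nearest vertex $x$, and prescribe the value $P_x(z)$ and the gradient $g(x)$ at $z$. Every vertex $y$ has $\|y-x\|\le2\|y-z\|$. For the pair $(z,y)$, the left side of (2) is then at most $3\|y-z\|^2$, and (2) holds with $L=13$.

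So for any one point, some $13$-extension answers there with nothing beyond the data of the nearest vertex. A robust advantage must come from the fact that no extension can be uninformative at many points at once.

### 3.2. Exponential Speedup for Every Smooth Extension

**Theorem 1.** *There is $c>0$ such that, for every $1\le L\le d^{1/3}$, some finite family $\mathcal F$ has the following properties.*

*i. There is an $L$-robust sampler with error $1/10$ and cost $O(L)$. Each of its queries outside $\Theta$ is an intermediate of the form (1).*

*ii. Every purely discrete sampler with error $1/2$ has cost at least $d^{-1}\exp(cd/L^3)$.*

The construction hides many paths in $K$, each running through faces of dimension about $d/L$. Along a path, the energy of nearby vertices climbs a staircase of total height about $d$. The sampler can look up random *stations*, one for each stair.

From a single station, vertex queries do not reveal the direction of the path, and two stations on the same path are hard to find. An $L$-extension, however, must climb with the staircase and is too smooth to be flat at every station. At a random station, its gradient is correlated with the hidden direction with probability $\Omega(1/L)$. The instance reveals its mode to a sampler that presents such a correlated vector. Appendix B gives the proof.

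### 3.3. Simulating Intermediates with Discrete Queries

**Theorem 2.** *There is $C$ such that the following holds for every $L\ge1$ and every family $\mathcal F$. If an $L$-robust sampler has error $\varepsilon$ and cost $Q$, then some purely discrete sampler has error $\varepsilon+2^{-d}$ and cost at most*
$$Q\cdot d^{C}\exp\!\Big(\frac{C\,d\log^3 d}{L^3}\Big).$$

The proof, in Appendix C, builds a random $L$-extension that can be evaluated from few vertex queries. Together, the theorems show that a superpolynomial saving is possible when $L=o((d/\log d)^{1/3})$ and impossible when $L\ge d^{1/3}\log^{2/3}d$.

They also answer a question about extension itself. A *local extension scheme with loss $L$* answers any $d$ adaptive queries using $d^{O(1)}$ vertex queries. On every instance, the interaction must be within total variation $1/10$ of an interaction with a random $L$-extension drawn in advance.

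**Corollary 3.** *There is a local extension scheme with loss $d^{1/3}\log^{2/3}d$, and none with loss $o((d/\log d)^{1/3})$.*

*Proof.* Appendix C constructs the first scheme. Composing a scheme of the second kind with Theorem 1(i) would give a purely discrete sampler with error $1/5$ and polynomial cost, contradicting Theorem 1(ii). ∎

## 4. Conclusions

Confinement to discrete states can cost exponentially many queries, even when the extension is chosen adversarially among those of a given smoothness. This gives a rigorous form to the motivation behind cDLS. The largest possible gain is $\exp(\widetilde\Theta(d/L^3))$ up to polynomial factors, so it becomes polynomial near $L=d^{1/3}$.

## A. Related Work

**Gradient-based Discrete Sampling** The analyses of Zhang et al. (2022), Pynadath et al. (2024) and Li and Zhang (2026) bound the bias or convergence rate of particular chains. Gissler et al. (2026) note that the gradient depends on the chosen extension and replace it with finite-difference scores, which are purely discrete in our sense. Anari et al. (2023) prove rapid mixing when one specific extension, the multilinear one, has a small Hessian. We know of no earlier separation between vertex queries and continuous queries that holds for all smooth extensions.

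**Query Lower Bounds** Chewi et al. (2023), He and Zhang (2025) and Vence-Nogueira (2026) prove lower bounds for continuous targets. Hiding a mode, as we do, is a standard device in this literature. Talwar (2019) transfers hardness from the cube to continuous space through an extension that is constant away from the vertices. Theorem 1 shows that no general transfer of this kind can preserve smoothness to within $o((d/\log d)^{1/3})$. Our birthday argument is the one behind the classical lower bound for Simon's (1997) problem.

**Smoothing and Extension** The closest earlier result is by Kornowski and Shamir (2022). Under an invariance assumption, they show that query-efficient smoothing of Lipschitz functions on $\mathbb R^d$ loses a factor $\widetilde\Omega(\sqrt d)$. We borrow their idea of a staircase in a hidden direction. Our result needs no assumption on the smoother, turns every smooth extension into an efficient sampler, and gives the full tradeoff on the cube, where the threshold is $d^{1/3}$. The simulation uses the regularization of Lasry and Lions (1986) in the symmetric form of Bernard (2010), and shifted grids as in Chan (1998).

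## B. Proof of Theorem 1

Set $\beta=1/20$, $c_0=10^{-6}$, and
$$r=\Big\lfloor \frac{c_0d}{L}\Big\rfloor,\qquad \Delta=\Big\lfloor \frac{c_0r}{L}\Big\rfloor,\qquad H=\Big\lfloor\frac{d}{100\Delta}\Big\rfloor,\qquad n=\lceil e^{\beta^2d/64}\rceil .$$
Then $d/200\le H\Delta\le d/100$, and both $\Delta^2/r$ and $r/L^2$ are of order $d/L^3$.

### B.1. Paths and Staircases

Let $p(u)=\sin(\pi u/2)$ for $|u|\le1$ and $p(u)=\operatorname{sgn}u$ otherwise. For a uniform $w\in\Theta$ and an independent uniform permutation $\tau$ of $\{1,\dots,d\}$, define a *path* by
$$z(t)_i=w_i\,p\Big(\frac{t-\tau_i}{r}\Big).$$
Coordinate $i$ is *active* at time $t$ if $|t-\tau_i|<r$. At most $2r$ coordinates are active, and the others equal $\pm1$. The velocity $\dot z$ is Lipschitz and is supported on the active coordinates. Moreover,
$$\|\dot z\|_1\le 3.2,\qquad \|\dot z\|^2\le 5/r,\qquad \|\ddot z\|\le4r^{-3/2}\ \text{ a.e.}\tag{3}$$

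The *stations* are $z_h=z(t_h)$, where $t_h=r+h\Delta$ and $0\le h\le H$ is the *level*. Each has exactly $2r-1$ active coordinates. With $\operatorname{sgn}$ applied coordinatewise and $\operatorname{sgn}0=0$, define
$$\phi_h(x)=\min\{h\Delta,\ (\langle x,z_h\rangle-0.75d)_+\},$$
$$R_h=\big\{x\in\Theta:\ \langle \operatorname{sgn}(z_h-z_{h'}),x\rangle\ge|h-h'|\Delta/4\ \text{ for all }h'\big\}.$$

If $x\in R_h$ and $y\in R_{h'}$, adding the two defining inequalities gives $\|x-y\|_1\ge|h-h'|\Delta/2$. Each $\phi_h$ is $1$-Lipschitz in $\ell_1$, and $|\phi_h-\phi_{h'}|\le3.2|h-h'|\Delta$ on $\Theta$ by (3). Hence $|\phi_h(x)-\phi_{h'}(y)|\le8\|x-y\|_1$.

The *staircase* of the path is
$$f_z(x)=\max_h\max_{y\in R_h}\big(\phi_h(y)-8\|x-y\|_1\big)_+ .$$
It is $8$-Lipschitz in $\ell_1$ and satisfies $0\le f_z\le\max_h\phi_h\le d/100$. Any two stations are within $0.032d$ in $\ell_1$. So for every $h$,
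$$f_z=\phi_h\ \text{ on }R_h,\qquad f_z(x)=\phi_h(x)=0\ \text{ if }\langle x,z_h\rangle\le0.7d.\tag{4}$$

We identify $\mathbb R^{2r-1}$ with the active coordinates of a station, in increasing order. Put $\kappa=\beta/(32L\sqrt r)$.

**Lemma 4.** *Condition on one station $z_h$. Let $x\in\Theta$ satisfy $\langle x,z_h\rangle>0.7d$, and let $u\in\mathbb R^{2r-1}$ satisfy $\|u\|\le1$. Then*
$$\Pr(x\notin R_h\mid z_h)\le2H e^{-\Delta^2/(512r)},\qquad \Pr(\langle u,\dot z(t_h)\rangle\ge\kappa\mid z_h)\le e^{-\kappa^2r^2/10}.$$

*Proof.* The station determines the active set and $|t_h-\tau_i|$ for each active $i$. All permutations consistent with this are equally likely. For each $1\le k<r$, two coordinates have $|t_h-\tau_i|=k$, and exchanging their ranks reverses both signs $w_i$. The sign at rank $t_h$ is free. Thus, on the active set, $w$ is known up to $r$ independent fair signs, each governing at most two coordinates. The inactive coordinates receive the remaining ranks uniformly at random.

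We have $\dot z(t_h)_i=w_i|\dot z(t_h)_i|$, with known magnitudes at most $\pi/(2r)$. So $\langle u,\dot z(t_h)\rangle$ is a sum of independent fair signs whose squared coefficients total at most $5/r^2$. Hoeffding's inequality gives the second bound.

For the first bound, fix $h'\ne h$ and let $k=|h-h'|\Delta$. The sum $\langle\operatorname{sgn}(z_h-z_{h'}),x\rangle$ has two parts.

- The active coordinates contribute $\pm\sum_i w_ix_i$. This is below $-k/8$ with probability at most $e^{-k^2/(512r)}$.
- Exactly $k$ inactive coordinates move between $t_h$ and $t_{h'}$, and they form a uniform subset. Each contributes $(z_h)_ix_i$, whose average over all inactive coordinates is at least $1/2$. By the inequality for sampling without replacement (Hoeffding, 1963), their sum is below $3k/8$ with probability at most $e^{-k/128}$.

Since $k\ge\Delta$ and $\Delta\le r$, a union bound over $h'$ finishes the proof. ∎

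### B.2. The Family

Draw $n$ independent paths and an independent uniform $s\in\Theta$. The energy is
$$U(x)=\beta\max\Big\{\langle s,x\rangle-\frac{\beta d}{4},\ \max_{\text{paths }z}f_z(x)\Big\}.$$

Label the $nH$ stations of level less than $H$ by $j\in\{1,\dots,nH\}$, in uniformly random order. Write $z^{(j)}$ and $\dot z^{(j)}$ for the position and velocity at station $j$.

Fix a $\beta/(80L)$-net $\mathcal N$ of the unit ball of $\mathbb R^{2r-1}$ with $|\mathcal N|\le(240L/\beta)^{2r}\le2^{d/2}$. Since $nH(1+|\mathcal N|)\le2^d$, we can fix distinct, publicly known vertices $a_j$ and $b_{j,u}$ for all $j$ and all $u\in\mathcal N$. Define
$$g(a_j)=\frac{\beta}{2\sqrt d}\,(z^{(j)}-a_j),\qquad g(b_{j,u})=\frac{\beta}{\sqrt d}\,s\cdot\mathbf 1\{\langle u,\dot z^{(j)}\rangle\ge\kappa\},$$
and $g=0$ at all other vertices.

**Smoothness** Distinct vertices satisfy $\|x-y\|_1=\frac12\|x-y\|^2$ and $\|x-y\|\ge2$. Also $\|g\|\le\beta$. The left side of (2) is therefore at most $4.5\beta\|x-y\|^2$, while $\|g(x)-g(y)\|^2\le\beta^2\|x-y\|^2$. So (2) holds with $L=1$, and $(U,g)$ is an instance.

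**Membership** For a fixed vertex $x$, Hoeffding's inequality and (4) give
$$\Pr(f_z(x)>0)\le e^{-0.24d},\qquad \Pr(\langle s,x\rangle>\beta d/4)\le e^{-\beta^2d/32}.\tag{5}$$
Each path has $-w\in R_0$, so its own staircase vanishes at $-w$. By (5) and a union bound, with probability $1-o(1)$ we have $U(-w)=0$ for every path. Let $\mathcal F$ consist of these outcomes.

**The target** Let $\mu_s(x)\propto e^{\beta\langle s,x\rangle}$. The function $e^U$ dominates $e^{\beta\langle s,x\rangle-\beta^2d/4}$, whose average over $\Theta$ is
$$(\cosh\beta)^de^{-\beta^2d/4}\ge e^{\beta^2d/8}.$$
By (4) and Hoeffding's inequality, each staircase is supported on a fraction at most $e^{-0.24d}$ of $\Theta$. The excess of $e^U$ thus has average at most $1+ne^{-0.24d}e^{\beta d/100}\le2$. Hence
$$\|\pi-\mu_s\|_{\mathrm{TV}}\le2e^{-\beta^2d/8}.\tag{6}$$

### B.3. The Robust Sampler

**Lemma 5.** *Let $V$ be any $L$-extension of an instance in $\mathcal F$. Then $\|\nabla V(z^{(j)})\|\le2L\sqrt r$ for all $j$, and*
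$$\langle\nabla V(z^{(j)}),\dot z^{(j)}\rangle\ge\beta/8$$
*for at least a fraction $\beta/(40L)$ of the labels $j$.*

*Proof.* Fix a path. Each of its points is within $\sqrt{2r}$ of a vertex, so $\|\nabla V(z(t))\|\le\beta+L\sqrt{2r}\le2L\sqrt r$.

Let $x^+$ equal $w$ on the active coordinates of $z_H$ and equal $z_H$ elsewhere. Then $x^+\in R_H$ and $\langle x^+,z_H\rangle\ge d-4r$, so $U(x^+)\ge\beta H\Delta$. Also $U(-w)=0$. Both $\|x^+-z_H\|^2$ and $\|-w-z_0\|^2$ are at most $8r$. Smoothness gives
$$V(z_H)-V(z_0)\ge\beta H\Delta-10Lr\ge\beta H\Delta/2 .$$

Thus $\psi(t)=\langle\nabla V(z(t)),\dot z(t)\rangle$ has average at least $\beta/2$ on $[t_0,t_H]$. By (3), $|\psi|\le5L$, and $\psi$ is Lipschitz with constant at most
$$L\cdot\frac5r+2L\sqrt r\cdot4r^{-3/2}=\frac{13L}{r}.$$
Consequently
$$\frac1H\sum_{h<H}\psi(t_h)\ge\frac\beta2-\frac{13L\Delta}{r}\ge\frac\beta4 .$$
Since $\psi\le5L$, at least a fraction $\beta/(40L)$ of these terms are at least $\beta/8$. This holds on every path. ∎

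> **Algorithm 1: Sampling via Continuous Intermediates**
>
> **Input:** an oracle for $V$; stepsize $\alpha_0=4\sqrt d/\beta$.
>
> Repeat $\lceil120L/\beta\rceil$ times:
> 1. Draw $j$ uniformly and set $\theta\leftarrow a_j$.
> 2. *Continuous intermediate.* Compute $\theta^c$ by (1).
> 3. *Discrete update.* Restrict $\nabla V(\theta^c)/(2L\sqrt r)$ to the coordinates with $|\theta^c_i|<1$. Let $u$ be the nearest point of $\mathcal N$, and set $\theta'\leftarrow b_{j,u}$.
> 4. If $\nabla V(\theta')\neq0$, set $s\leftarrow\operatorname{sgn}\nabla V(\theta')$ and return a sample from $\mu_s$.
>
> If no round succeeds, return any vertex.

*Proof of Theorem 1(i).* The choice of $g(a_j)$ gives $\theta^c=z^{(j)}$. If $j$ is one of the labels supplied by Lemma 5, then
$$\langle u,\dot z^{(j)}\rangle\ge\frac{\beta}{16L\sqrt r}-\frac{\beta}{80L}\sqrt{\frac5r}\ge\kappa,$$
and the round recovers $s$. All rounds fail with probability at most $e^{-3}$. By (6), the error is below $1/10$. Each round uses three queries. ∎

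### B.4. The Lower Bound

*Proof of Theorem 1(ii).* Run a purely discrete sampler of cost $Q<d^{-1}e^{cd/L^3}$ on the random instance of Section B.2, without conditioning on membership in $\mathcal F$.

We compare it with a run on an ideal oracle. A query at $a_j$ or $b_{j,u}$ first *reveals* the position and level of station $j$. At any query $x$, the ideal oracle returns $\beta$ times the largest $\phi_h(x)$ among revealed stations, or zero if there are none. It returns the true gradient at the vertices $a_j$ and zero at all others. The ideal run is independent of $s$.

Call it a *collision* when two revealed stations lie on the same path. Because the labels are uniformly random, a collision occurs with probability at most $2Q^2/n$.

Before a collision, condition on the sampler's coins and on the revealed stations, including which paths they belong to. The paths remain independent. Each is either unconditioned or conditioned on one station. By (4), the true and ideal answers at $x$ agree unless one of the following occurs:

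1. $\langle s,x\rangle>\beta d/4$.
2. A path with no revealed station has $f_z(x)>0$.
3. A revealed station has $\langle x,z_h\rangle>0.7d$ and $x\notin R_h$.
4. $x=b_{j,u}$ and $\langle u,\dot z^{(j)}\rangle\ge\kappa$.

By (5) and Lemma 4, the two runs differ with probability at most
$$\frac{2Q^2}{n}+Q\Big(e^{-\beta^2d/32}+ne^{-0.24d}+2QHe^{-\Delta^2/(512r)}+e^{-\kappa^2r^2/10}\Big).$$
Both $\Delta^2/r$ and $\kappa^2r^2$ are of order $d/L^3$, and $H\le d$. For small enough $c$, this probability is $o(1)$.

The ideal output is independent of $s$. So the true output lies in $\{x:\langle s,x\rangle>\beta d/4\}$ with probability $o(1)$. By (6) and $\tanh\beta>\beta/4$, this set has $\pi$-probability $1-o(1)$. The instance belongs to $\mathcal F$ with probability $1-o(1)$, so the sampler's error exceeds $1/2$ on some member of $\mathcal F$. ∎

## C. Proof of Theorem 2

Let $\ell=\log d$. For $1\le\Lambda\le\sqrt d$, put
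$$A=\Lambda\ell,\qquad B=d/\Lambda^2\ge1,\qquad \rho=\sqrt{B/A}.$$
We construct an $O(A)$-extension that can be evaluated with $d^{O(1)}e^{O(d/\Lambda^3)}$ vertex queries.

This suffices, on taking $\Lambda=\min\{\sqrt d,\ L/(C_1\ell)\}$ for a large constant $C_1$. In the remaining case $L<C_1\ell$, and also when $Q\ge2^d$, the claimed bound allows us to query every vertex.

After one query we subtract the tangent plane at a fixed vertex, to be added back at the end. Then $|U|\le2d$ and $\|g\|\le2\sqrt d$ on $\Theta$.

### C.1. A Coarsely Smooth Extension

Call $\Phi$ *coarsely smooth* if for every $z$ there is an affine function $l_z$ with
$$|\Phi(y)-l_z(y)|=O(A\|y-z\|^2+B)\quad\text{for all }y.\tag{7}$$

**Rounding** Let $\xi\sim\mathcal N(0,I)$, $\sigma^{-2}=32\ell$ and $X(z)=\operatorname{sgn}(z+\sigma\xi)$. Define
$$m(z)=\mathbb EX(z),\quad e(z)=z-m(z),\quad \bar U(z)=\mathbb EU(X(z)),\quad \bar g(z)=\mathbb Eg(X(z)).$$
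The map $m$ acts coordinatewise, with $|m'(t)|=O(\sqrt\ell)$ and $(1+|t|)|m''(t)|=O(\ell)$. In particular, $\|e\|^2$ is $O(\ell)$-smooth. A coordinate with $|z_i|\ge1/2$ is rounded to the wrong sign with probability at most $d^{-4}$.

**Cutoffs** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$\chi_0(z)=\chi\Big(\frac\Lambda d\sum_i\chi(4z_i^2)\Big),\quad \chi_1(z)=\chi\Big(\frac{\operatorname{dist}(z,K)^2}{B}\Big),\quad \chi_2(z)=\chi\Big(\frac{\|e(z)\|^2}{B}\Big).$$
A nonnegative $M$-smooth function $q$ satisfies $\|\nabla q\|^2\le2Mq$. Hence $\chi_0$ has gradient $O(\sqrt{\Lambda/d})$ and is $O(\Lambda/d)$-smooth. Likewise, $\chi_1$ and $\chi_2$ have gradient $O(\sqrt{\ell/B})$ and are $O(\ell/B)$-smooth. All three equal $1$ near each vertex.

**The gradient term** For $\|v\|\le2\sqrt d$, let $v^\flat$ be $v$ clipped coordinatewise to $[-\Lambda,\Lambda]$, and let $v^\sharp=v-v^\flat$. The vector $v^\sharp$ has at most $4B$ nonzero entries. Define
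$$J(v,z)=\langle v^\sharp,\chi_1(z)z-m(z)\rangle+\chi_2(z)\langle v^\flat,e(z)\rangle,$$
$$\Psi(z)=\bar U(z)+J(\bar g(z),z),\qquad \Phi=\chi_0\Psi .$$

**Lemma 6.** *The function $\Phi$ is coarsely smooth and is $O(d)$ in absolute value. At a vertex $x$, (7) holds with $l_x=P_x$.*

*Proof.* On the support of $\chi_1$, the restriction of $z$ to any $8B$ or fewer coordinates has norm $O(\sqrt B)$. The same holds everywhere for $m(z)$. On the support of $\chi_2$, we have $\|e\|=O(\sqrt B)$. Both $v\mapsto v^\flat$ and $v\mapsto v^\sharp$ are $1$-Lipschitz, so
$$|J(v,z)-J(v',z)|=O(\sqrt B\,\|v-v'\|).\tag{8}$$
Taking $v'=0$ shows that $|\Psi|=O(d)$.

For fixed $v$, consider
$$F_v(z):=\langle v,m(z)\rangle+J(v,z)=\chi_1\langle v^\sharp,z\rangle+\langle v^\flat,m\rangle+\chi_2\langle v^\flat,e\rangle .$$
Each of the three inner products on the right has gradient $O(\sqrt{d\ell})$ and is $O(\Lambda\ell)$-smooth. The first and third are $O(\sqrt{dB})=O(\Lambda B)$ on the supports of their cutoffs. By the product rule,
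$$F_v\text{ is }O(A)\text{-smooth},\qquad \|\nabla F_v\|=O(\sqrt{d\ell}).\tag{9}$$

Now take $y,z$ with $\chi_0(y),\chi_0(z)>0$, and let $t=\|y-z\|$. Round both points with the same $\xi$, writing $X=X(z)$ and $X'=X(y)$. Their expected Hamming distance is $D=\frac12\|m(y)-m(z)\|_1$.

At most $4d/\Lambda$ coordinates have $|y_i|\le1/2$ or $|z_i|\le1/2$. By Cauchy–Schwarz, they contribute $O(t\sqrt{\ell d/\Lambda})=O(t\sqrt{AB})$ to $D$. Any other coordinate contributes at most $d^{-4}$ if $y_i$ and $z_i$ have the same sign, and at most $|y_i-z_i|^2$ otherwise. Thus
$$D=O(At^2+B).$$

The data come from a $1$-smooth function, so $\|\bar g(y)-\bar g(z)\|\le2\sqrt D$ and
$$\bar U(y)-\bar U(z)=\mathbb E\langle g(X),X'-X\rangle+O(D).$$
The difference $X_i'-X_i$ depends only on $\xi_i$. Flipping $X_i$ changes $g_i(X)$ by at most $2$, so $|\mathbb E[g_i(X)\mid\xi_i]-\bar g_i(z)|\le2$. The last expectation is therefore $\langle\bar g(z),m(y)-m(z)\rangle+O(D)$.

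With $v=\bar g(z)$, (8) and (9) now give
$$\begin{aligned}\Psi(y)-\Psi(z)&=F_v(y)-F_v(z)+O(D+\sqrt{BD})\\&=\langle\nabla F_v(z),y-z\rangle+O(At^2+B).\end{aligned}\tag{10}$$

Suppose $\chi_0(z)>0$ and $y$ is arbitrary. Write
$$\Phi(y)-\Phi(z)=\chi_0(y)\big(\Psi(y)-\Psi(z)\big)+\big(\chi_0(y)-\chi_0(z)\big)\Psi(z).$$
We may substitute (10) into the first term, since that term vanishes when $\chi_0(y)=0$. Replacing its factor $\chi_0(y)$ by $\chi_0(z)$ costs $O(\sqrt{\Lambda\ell}\,t^2)$. The second term is $\Psi(z)\langle\nabla\chi_0(z),y-z\rangle+O(\Lambda t^2)$. This proves (7) at $z$.

If $\chi_0(z)=0$, then $\nabla\chi_0(z)=0$ and $|\Phi(y)|=O(\Lambda t^2)$, so $l_z=0$ works.

Finally, near a vertex $x$ we have $F_v=\langle v,\cdot\rangle$ and $\chi_0=1$. The slope of $l_x$ is thus $\bar g(x)$. Since $X(x)=x$ except with probability $d^{-3}$, both $\Phi(x)-U(x)$ and $\bar g(x)-g(x)$ are $O(1)$. We may therefore take $l_x=P_x$. ∎

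For $y$ within distance $\rho$ of $\Theta$, set $\Phi^*(y)=P_{x(y)}(y)$, where $x(y)$ is a nearest vertex chosen by a fixed rule. Elsewhere set $\Phi^*=\Phi$. By Lemma 6, $|\Phi^*-\Phi|=O(B)$, so $\Phi^*$ is still coarsely smooth and $O(d)$. Moreover,
$$|\Phi^*(y)-P_x(y)|=O(A\|y-x\|^2)\quad\text{for all }x\in\Theta,\ y\in\mathbb R^d.\tag{11}$$
In the unmodified region this holds because $B\le A\|y-x\|^2$. In the modified region, both tangent planes are within $\frac12\|y-x\|^2$ of the value of a $1$-extension at $y$.

### C.2. Local Regularization

Define
$$I_\mu f(z)=\inf_y\{f(y)+\mu\|y-z\|^2\},\qquad S_\mu f=-I_\mu(-f),\qquad \mathcal T=I_{2\lambda}S_\lambda I_{2\lambda}.$$

**Lemma 7.** *Let $a,b>0$ and $\lambda\ge16a$. Suppose $|f|,|f'|\le a\|\cdot\|^2+b$.*

*i. The function $\mathcal Tf$ is $4\lambda$-smooth.*

*ii. The operator $\mathcal T$ is monotone, commutes with translations and with adding affine functions, and fixes $\pm a\|\cdot\|^2$.*

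*iii. $|\mathcal Tf(0)-\mathcal Tf'(0)|\le\sup\{|f(y)-f'(y)|:\|y\|\le7\sqrt{b/a}\}$.*

*Proof.* For $\mu\ge8a$,
$$f(y)+\mu\|y-z\|^2\ge-2a\|z\|^2-b+6a\|y-z\|^2 .$$
Comparison with $y=z$ shows that $|I_\mu f(z)|\le2a\|z\|^2+b$. It also shows that the infimum may be restricted to $\|y\|\le2\|z\|+\sqrt{b/a}$. The same holds for $S_\mu$. Three applications prove finiteness and (iii).

Let $q=S_\lambda I_{2\lambda}f$, so that $q+\lambda\|\cdot\|^2$ is convex. The function
$$q(y)+2\lambda\|y-z\|^2+2\lambda\|z\|^2=q(y)+\lambda\|y\|^2+\lambda\|y-2z\|^2$$
is jointly convex. Hence $\mathcal Tf+2\lambda\|\cdot\|^2$ is convex. Also $\mathcal Tf-2\lambda\|\cdot\|^2$ is concave, being an infimum of affine functions. This proves (i).

For (ii), monotonicity and commutation with translations and constants are immediate. Completing the square gives
$$I_\mu(f+\langle v,\cdot\rangle)(z)=I_\mu f\Big(z-\frac v{2\mu}\Big)+\langle v,z\rangle-\frac{\|v\|^2}{4\mu}.$$
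On a multiple of $\|\cdot\|^2$, the operator $I_\mu$ adds $1/\mu$ to the reciprocal of the coefficient. Both formulas hold for $S_\mu$ with $-\mu$ in place of $\mu$. All corrections cancel, because $\frac1{2\lambda}-\frac1\lambda+\frac1{2\lambda}=0$. ∎

Take $a=C_2A$, $b=C_2B$ and $\lambda=16a$, with $C_2$ a large constant, and set $E=\mathcal T\Phi^*$. By (11) and Lemma 7(ii), $|E-P_x|\le a\|\cdot-x\|^2$ for every vertex $x$. Thus $E$ is an $O(A)$-extension, and $|E|=O(d)$.

**Lemma 8.** *For any $z$ and $0<\eta,\gamma<1/2$, one can estimate $E(z)$ to within $\eta$, with failure probability $\gamma$, using*
$$\mathrm{poly}(d,1/\eta,\log(1/\gamma))\cdot e^{O(d/\Lambda^3)}$$
*vertex queries.*

*Proof.* Query all vertices within $8\rho$ of $z$. Their pairwise Hamming distances are at most $64\rho^2$, so they number at most $(d+1)^{64\rho^2}=e^{O(d/\Lambda^3)}$.

For $\|y-z\|\le7\rho$, a Gaussian change of measure gives
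$$\bar U(y)=\mathbb E\Big[U(X(z))\exp\Big(\frac{\langle\xi,y-z\rangle}{\sigma}-\frac{\|y-z\|^2}{2\sigma^2}\Big)\Big],$$
and likewise for $\bar g(y)$. The weight has second moment at most $e^{49\rho^2/\sigma^2}=e^{O(d/\Lambda^3)}$. The same queried samples $X(z)$ serve for every $y$.

Both $\bar U$ and $\bar g$ are $d^{O(1)}$-Lipschitz. Apply the median-of-means estimator on a net of this ball with $\exp(O(d\log(d/\eta)))$ points, and take a union bound. Within the stated budget, this estimates both functions uniformly on the ball to accuracy $\eta/d^2$.

Choose any normalized instance that agrees with the nearby vertex data and fits these estimates. When the estimates are accurate, the true instance is one such choice. By (8), the chosen instance has a function $\Phi^{*\prime}$ within $\eta$ of $\Phi^*$ on the ball.

Their affine approximations $l_z,l_z'$ from (7) then differ by $O(B)$ on the ball of radius $\rho$. Being affine, they differ by $O(A\|y-z\|^2+B)$ everywhere. For $C_2$ large, Lemma 7(iii) applies at $z$ to $\Phi^*-l_z$ and $\Phi^{*\prime}-l_z$. It gives $|\mathcal T\Phi^{*\prime}(z)-E(z)|\le\eta$. ∎

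### C.3. Exact Answers

The sampler expects exact answers from one fixed extension. We obtain these by making the estimates part of the extension.

Let $E_1(z)=\mathbb E\,E(z+\xi/d)$. This function is $O(A)$-smooth, and its third derivatives are $d^{O(1)}$. Its values and gradients are within $O(A)$ of those of $E$. Its derivatives of order at most two are Gaussian averages of $E$ against Hermite polynomials, scaled by at most $d^2$.

Fix $\delta=d^{-C_3}$, with $C_3$ a large constant. By Lemma 8 and median of means, we can estimate the second-order Taylor polynomial of $E_1$ at any point, with coefficient error at most $\delta^3$ and failure probability $e^{-d^2}$. This costs $d^{O(1)}e^{O(d/\Lambda^3)}$ queries.

Consider the $d+1$ cubical grids with corner sets $\delta\big(\mathbb Z^d+\frac{k}{d+1}\mathbf 1\big)$, for $0\le k\le d$. Each coordinate of a point is closer than $\delta/(2d+2)$ to the walls of at most one grid. So in some grid the point is at least that far from all walls.

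For each open cell $\Gamma$, take a product bump supported in $\Gamma$ and equal to $1$ on the points at least that far from its walls. Normalizing gives a smooth partition of unity $(\varphi_\Gamma)$. Every point lies in at most $d+1$ cells, and $\|\nabla^k\varphi_\Gamma\|\le d^{O(1)}\delta^{-k}$ for $k\le2$.

For each cell, independently, let $\widehat T_\Gamma$ be the estimated Taylor polynomial at its center. Set $T_\Gamma=\widehat T_\Gamma$ if the estimate is accurate, and let $T_\Gamma$ be the true Taylor polynomial otherwise. On $\Gamma$,
$$\|\nabla^k(T_\Gamma-E_1)\|\le d^{O(1)}\delta^{3-k}\qquad(k\le2).$$
The powers of $d$ in these two derivative bounds do not depend on $C_3$. Hence $E_2=\sum_\Gamma\varphi_\Gamma T_\Gamma$ is within $d^{O(1)}\delta\le1$ of $E_1$ in value, gradient and Hessian.

Let $P_x'$ be the tangent plane of $E_2$ at a vertex $x$, and define
$$V(z)=E_2(z)+\sum_{x\in\Theta}\chi(4\|z-x\|^2)\,\big(P_x(z)-P_x'(z)\big).$$
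The corrections have disjoint supports and are $O(A)$-smooth. So every realization of $V$ is an $O(A)$-extension, and it is independent of the sampler's coins. The robust sampler run on $V$ therefore has error at most $\varepsilon$.

A query to $V$ requires at most $2(d+1)$ polynomials and the data of at most one further vertex. The purely discrete sampler computes each $\widehat T_\Gamma$ when first needed, stores it, and uses it in place of $T_\Gamma$. Its run agrees with the run on $V$ unless one of these fresh estimates fails. Since $Q<2^d$, this has probability at most $2(d+1)2^de^{-d^2}\le2^{-d}$. ∎

## D. Discussion and Future Work

The results concern query complexity, and the simulation in Theorem 2 uses unrestricted computation. The two bounds differ by a factor $O(\log^3d)$ in the exponent, which we have not removed.

The family in Theorem 1 is designed for the separation. Algorithm 1 uses the intermediate of cDLS but a different discrete update, so the theorem is not a mixing bound for cDULA or cDMALA. Whether their softmax update can achieve a comparable gain for every smooth extension remains open.
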